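# An $\varepsilon^{-3/2}$ Regime in $s$-Rectangular Robust Reinforcement Learning with Smooth $L_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples per state–action pair are needed to learn an $\varepsilon$-optimal policy in a robust Markov decision process (RMDP) with $s$-rectangular $L_p$ uncertainty, $2\le p<\infty$. Earlier work reported a rate proportional to $\varepsilon^{-2}$ and supported it with a lower bound for $p=\infty$. We show that finite $p$ behaves differently. The cost of learning how to randomize passes through three regimes, of orders $\varepsilon^{-2}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-1}$. Adding a variance term and a boundary term gives an upper bound for exact planning in the empirical model, at every accuracy. We match this bound up to logarithms, simultaneously in the numbers of states and actions, the horizon, the radius and the accuracy. The match assumes a discount of at least $1/2$, at least four actions, a radius below a constant, a number of states at least of order (horizon)$^{1/p}$, and $\varepsilon$ below an explicit threshold.

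## 1 Introduction

An RMDP evaluates a policy against the worst transition kernel near a nominal one. Under $s$-rectangularity [Wiesemann et al., 2013], all actions at a state share one perturbation budget. The learner must therefore find good probabilities over actions, which is a different task from finding one good action.

Clavier et al. [2024] studied this problem for $L_p$ balls of radius $\rho=\sigma A^{1/p}$, with $S$ states, $A$ actions and discount $\gamma$. Write
$$h=1-\gamma,\quad \eta=h\varepsilon,\quad B=\frac1{\max\{h,\sigma\}},\quad q=\frac p{p-1},\quad \tau=\min\{1,\rho S^{1/q}\}.$$
Their Theorem 3 states that $\widetilde O(B/\eta^2)$ samples per pair suffice after a burn-in, and their Theorem 4 gives a lower bound of that order for $p=\infty$. But an $L_\infty$ ball is a product over actions, so no budget is shared. This leaves the main question open:

*What is the sample complexity when the actions do share a budget?*

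Our answer has three terms:
$$N_{\rm mix}=\min\Big\{\frac B{\eta^2},\ \frac{B^{1/2}}{\sigma^{q/2}\eta^{3/2}},\ \frac B{\sigma^q\eta}\Big\},\qquad N_{\rm var}=\frac{B+\tau B^2}{\max\{1,\rho^p\}\,\eta^2},\qquad N_{\rm bd}=\frac{\min\{S,\sigma^{-q}\}B}{\eta}.$$
They are, respectively, the cost of choosing the action probabilities, the variance of the estimated value, and the cost of locating the boundary of the simplex.

| Result type | Reference | Norm | Samples per pair |
|---|---|---|---|
| Upper bound (as stated) | Clavier et al. [2023] | $L_p$ | $1/(h\eta)^2$ |
| Upper bound (as stated) | Clavier et al. [2024] | smooth $L_p$ | $B/\eta^2$ + burn-in |
| Upper bound | Theorem 1 | $2\le p<\infty$ | $N_{\rm mix}+N_{\rm var}+N_{\rm bd}$ |
| Lower bound | Clavier et al. [2024] | $L_\infty$ | $B/\eta^2$ |
| Lower bound | Theorem 2, under its assumptions | $2\le p<\infty$ | $N_{\rm mix}+N_{\rm var}+N_{\rm bd}$ |

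Table 1: Bounds for $s$-rectangular RMDPs, up to logarithms.

**Main contributions.**

- We prove the three-regime law $N_{\rm mix}$. To our knowledge, the exponent $3/2$ is new for this problem.
- Under the assumptions of Theorem 2, we determine the minimax rate in all five parameters, with no unmatched burn-in term. Planning in the empirical model attains it.
- The upper bound uses two tools. One is a law of total variance weighted by height above the worst state. The other compares each empirical row with the statistically plausible row that has the smallest Lagrange multiplier.

## 2 Problem Formulation: Robust Markov Decision Processes

Throughout, $p\in[2,\infty)$, $\gamma\in[1/2,1)$ and $\sigma\in(0,1]$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $p$.

**Uncertainty sets.** Rewards $r(s,a)\in[0,1]$ are known. For a kernel $P$, let $P_s=(P_{s,a})_a$ and
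$$\mathcal U(P_s)=\{Q\in\Delta(\mathcal S)^A:\ \|Q-P_s\|_p\le\rho\},$$
where the norm is taken over all $SA$ entries.

**Robust values.** Let $V^{\pi,Q}$ be the discounted value of a stationary randomized policy $\pi$ under a kernel $Q$. For the nominal kernel $P^0$, define
$$V^\pi=\inf\{V^{\pi,Q}:Q_s\in\mathcal U(P^0_s)\ \forall s\},\qquad V^\star=\max_\pi V^\pi .$$
By Wiesemann et al. [2013] and the minimax theorem, $V^\star$ is the fixed point of the monotone $\gamma$-contraction
$$\mathcal TV(s)=\max_{\pi_s}\min_{Q\in\mathcal U(P^0_s)}\sum_a\pi_s(a)\big(r(s,a)+\gamma Q_aV\big)=\min_{Q\in\mathcal U(P^0_s)}\max_a\big(r(s,a)+\gamma Q_aV\big).$$
Optimal policies attain the outer maximum at $V^\star$. Also, $\mathcal TV\ge V$ implies $V^\star\ge V$.

## 3 Planning in the Empirical RMDP

The learner receives $N$ independent samples from each row $P^0_{s,a}$. Let $\widehat P$ be the empirical kernel. Let $\widehat{\mathcal T}$, $\widehat V$ and $\widehat\pi$ be the Bellman operator, the optimal value and any optimal policy of the RMDP centered at $\widehat P$.

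A policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\varepsilon$. Let $N^\star$ be the least $N$ for which some learner returns such a policy with probability at least $7/8$, for every $(P^0,r)$.

## 4 Theoretical guarantees

**Theorem 1 (Upper bound).** *Let $\varepsilon\in(0,1/h]$, $\delta\in(0,1)$ and $L=\log\frac{2SA}{\delta h\eta}$. If*
$$N\ge CL^2\,(N_{\rm mix}+N_{\rm var}+N_{\rm bd}),$$
*then $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

**Theorem 2 (Lower bound).** *Let $S,A\ge4$, $\sigma\le c$ and $\varepsilon\le c/h$.*

*(a) If $S\ge2B^{1/p}+4$, then $N^\star\gtrsim N_{\rm mix}$.*

*(b) $N^\star\gtrsim N_{\rm var}$.*

*(c) If $S\ge2B^{1/p}+4$ and $\eta\le c\min\{\tau B,\ 1/(B\log^4(SA))\}$, then $N^\star\gtrsim N_{\rm bd}/\log^4(SA)$.*

*Under the assumptions of (c), it follows that $N^\star=\widetilde\Theta(N_{\rm mix}+N_{\rm var}+N_{\rm bd})$.*

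- **The $\varepsilon^{-3/2}$ regime occurs at ordinary accuracies.** Take $p=2$, a large integer $H=1/h$, and $\sigma=1/H$, $S=H$, $A=H^6$. The earlier rate is $H^3\varepsilon^{-2}$. Up to logarithms, the true rate is
$$N^\star\approx\begin{cases}H^3\varepsilon^{-3/2},& H^{-2}\le\varepsilon\le c/\log^4H,\\ H^4\varepsilon^{-1},& H^{-4}\le\varepsilon\le H^{-2},\\ \varepsilon^{-2},&\varepsilon\le H^{-4}.\end{cases}$$

- **Why $3/2$ appears.** Informally, suppose that many actions reach a state of relative value $g$, with probabilities known only up to $\Delta$. The loss per step is at most $g\Delta$. Curvature of the ball also limits it to $B\Delta^2/\sigma^q$. For the loss to recur over the whole horizon, these probabilities must be $O(1/g)$, so estimating them costs $1/(g\Delta^2)$ samples. Maximizing over $1\le g\le B$ gives $N_{\rm mix}$. The middle regime is the one where the maximizer is interior.

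- **Comparison with prior work.** The rate $B/\eta^2$ can also be too small. For $S=4$, $\varepsilon=1$ and $\sigma=h=A^{-1/p}$, part (b) exceeds it by a factor of order $1/h$. So Theorem 3 of Clavier et al. [2024] cannot hold as stated. Their equation (72) cancels the policy norm at one state against a span bound that involves the minimum of this norm over all states.

## 5 Conclusion

For smooth unweighted $L_p$ balls, and in the range of Theorem 2, the empirical planner is minimax optimal up to logarithms. Its rate differs from the $L_\infty$ rate in both directions. We have not treated $p<2$, weighted norms or adaptive sampling.

## 6 Other related works

**Robust reinforcement learning.** Shi et al. [2023] obtained the rate $B/\eta^2$ for $(s,a)$-rectangular total variation sets. Our Lemma 1 is their span argument. Yang et al. [2026] found a term of the form radius times squared span when radii vary between pairs. The same mechanism underlies $\tau B^2$ in $N_{\rm var}$. The $s$-rectangular bounds of Li et al. [2025] and Lu et al. [2026] concern other distances and scale as $\varepsilon^{-2}$.

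**Techniques.** Derman et al. [2021] relate $s$-rectangular robustness to policy regularization. Fast rates from curvature are familiar in online learning [Huang et al., 2017], as is the potential $x\log x$. Lemma 4 refines the total variance argument of Azar et al. [2013], and our leave-one-out device follows Agarwal et al. [2020]. Theorem 2(c) uses moment matching as in Jiao et al. [2015] and Wu and Yang [2019].

## 7 Discussion on the hypotheses of Theorem 2

The condition on $S$ asks for at most $2h^{-1/2}+4$ states. Our construction needs them, and we make no claim about the middle regime for smaller $S$.

The robust and nominal optimal values differ by $O(\tau B/h)$. Thus $\eta\le c\tau B$ asks for an accuracy at which robustness can matter. The other accuracy condition in (c) holds whenever $\varepsilon\le c/\log^4(SA)$.

## 8 Preliminaries

Let $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$, applied entrywise. Let $\operatorname{sp}(V)=\max V-\min V$, $\operatorname{sd}_P=\sqrt{\operatorname{Var}_P}$, and
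$$\operatorname{Br}(D',D)=\tfrac1p\|D'\|_p^p-\tfrac1p\|D\|_p^p-\langle\psi(D),D'-D\rangle .$$
Each coordinate contributes a nonnegative amount to $\operatorname{Br}$. By homogeneity and strict convexity, a coordinate with $|D'|\ge2|D|$ contributes at least $c|D'|^p$.

**Lemma 1.** *The optimal robust value $V$ of any kernel has $\operatorname{sp}(V)\le4B$.*

*Proof.* The adversary may mix every row, with weight $\sigma/2$, with a point mass at a minimizer of $V$. Hence $\max V\le1+\gamma\max V-\gamma\sigma\operatorname{sp}(V)/2$. Since $\max V\ge\operatorname{sp}(V)$, we get $(h+\sigma/4)\operatorname{sp}(V)\le1$. ∎

**Lemma 2 (One row).** *Let $P\in\Delta(\mathcal S)$ and $t\ge0$. A distribution $Q$ minimizes*
$$t\,QV+\tfrac1p\|P-Q\|_p^p\quad\text{over }\Delta(\mathcal S)\tag{1}$$
*if and only if $\psi(P-Q)=\min\{P^{p-1},y\}$ for some $y=tV-\omega$ with $\omega\in\mathbb R$. In that case $\min y\le0\le\max y$, and $|\psi(P-Q)|\le|y|\le t\operatorname{sp}(V)$.*

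*Proof.* The optimality condition is $\psi(P-Q)\le y$, with equality where $Q>0$. Also $P-Q\le P$, with equality where $Q=0$. This gives the equivalence. If $y$ had one strict sign everywhere, then $P-Q$ could not sum to zero. ∎

**Lemma 3 (Dual certificate).** *Let $V$ and $\pi$ be optimal for a kernel $P$. Fix $s$, and write $\pi_a=\pi_s(a)$ and $r_a=r(s,a)$. There are $Q\in\mathcal U(P_s)$ and $\lambda\ge0$ such that $D=P_s-Q$ and $W=\lambda\psi(D)$ satisfy the following.*

*(i) $r_a+\gamma Q_aV\le V(s)$, with equality if $\pi_a>0$. If $\lambda>0$, then $Q_a$ solves (1) for $P_{s,a}$ with $t=\gamma\pi_a/\lambda$.*

*(ii) $\|W_a\|_\infty\le\min\{4B\pi_a,\lambda\}$ and $\lambda\rho^p\le8B$.*

*(iii) For any kernel $P'$ and any $Q'\in\mathcal U(P'_s)$, with $D'=P'_s-Q'$,*
$$\sum_a\pi_a(r_a+\gamma Q'_aV)\ge V(s)+\langle W,P'_s-P_s\rangle+\lambda\sum_a\operatorname{Br}(D'_a,D_a).$$

*Proof.* Complete $\pi_s$ to a saddle point $(\pi_s,Q)$. Slater's condition gives a multiplier $\lambda$ for the constraint $\frac1p\|D\|_p^p\le\frac1p\rho^p$, which is tight if $\lambda>0$. The Lagrangian separates over actions, which gives (i).

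Lemmas 1 and 2, together with $|D|\le1$, give the first bound in (ii). Then $\lambda\rho^p=\langle W,D\rangle\le2\sum_a\|W_a\|_\infty\le8B$.

By first-order optimality, the left side of (iii) is at least $V(s)+\langle W,Q'-Q\rangle$. Now $Q'-Q=P'_s-P_s+D-D'$. Finally, $\langle W,D-D'\rangle\ge\lambda\operatorname{Br}(D',D)$, because $\|D'\|_p\le\|D\|_p$ when $\lambda>0$. ∎

## 9 Proof of the upper bound: Theorem 1

It suffices to prove an error bound $C\eta/h$ for $\eta\le c$, and then rescale $\eta$ by a constant. Set $\beta=C'L/N$ with $C'$ a large constant, and let
$$\Lambda=\log(1+4B),\qquad g_\star=(B\eta/\sigma^q)^{1/2}.$$
The hypothesis gives $\beta B\le\eta$ and $\beta\Lambda N_{\rm var}\le1$. It also gives at least one of
$$\text{(I)}\ \ \beta B\le\sigma^q\eta,\qquad\qquad\text{(II)}\ \ S\beta B\le\eta\ \text{ and }\ \beta\Lambda\min\{B,g_\star\}\le\eta^2 .$$
Moreover, $\tau<1$ forces $S<\sigma^{-q}$, and hence $S\beta B\le\eta$.

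### 9.1 Technical lemmas

Given $V$, put $U=V-\min V$. For $\nu\in\Delta(\mathcal S)$ define, with $0/0=0$,
$$\mathcal B_s(\nu)=\sum_{s'}\nu(s')\frac{(U(s')-U(s))^2}{\max\{U(s),U(s')\}}.$$

**Lemma 4 (Weighted total variance).** *Let $V\ge0$ have $\operatorname{sp}(V)\le4B$, and let $0\le\eta_0\le1/8$. For a policy $\pi$ and a kernel $Q$, put $\mathcal B(s)=\sum_a\pi_s(a)\mathcal B_s(Q_{s,a})$. If*
$$V\le r_\pi+\gamma Q_\pi V+\eta_0(1+\mathcal B/\Lambda),$$
*then $V\le V^{\pi,Q}+44\eta_0/h$.*

**Leave-one-out values.** Fix $s$. For $u\in[0,1/h]$, let $V^u$ be the fixed point of the map that sets coordinate $s$ to $u$ and applies $\widehat{\mathcal T}$ elsewhere. It does not depend on the samples at $s$. It is 1-Lipschitz in $u$ in the sup norm, and $V^{\widehat V(s)}=\widehat V$.

Cover $[0,1/h]$ by $O(1/(h\eta))$ closed intervals of length at most $\eta$. For each interval $I$, fix $\bar V=V^u$ for some $u\in I$.

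**Plausible rows.** Fix also $I$ and $a$, and write $P=P^0_{s,a}$. Call a distribution $P+E$ *plausible* if
$$\|E\|_2\le\sqrt\beta,\qquad |E|\le\sqrt{\beta P}+\beta\ \text{ entrywise},\qquad|\langle f,E\rangle|\le\sqrt\beta\operatorname{sd}_P(f)+\beta\|f\|_\infty .\tag{2}$$
The last condition is required for every difference $f$ of two vectors of the form $\min\{P^{p-1},t\bar V-\omega\}$. The second condition implies
$$P\le2(P+E)+3\beta.\tag{3}$$

A *configuration* is a tuple $(P',Q,t,u)$ with these properties:

- $P'$ is plausible, $u\in I$ and $\operatorname{sp}(V^u)\le4B$;
- $t\ge0$, and $Q$ solves (1) for $(P',V^u,t)$;
- $r(s,a)+\gamma QV^u\le u$, with equality if $t>0$.

Its *deviation* is $P'-Q$.

**Lemma 5 (Comparing configurations).** *Take configurations $(P+E_i,Q_i,t_i,u_i)$, $i=1,2$, with deviations $D_i$ and $t_2\le t_1=:t$. Put $X=\psi(D_1)-\psi(D_2)$ and*
$$\mathsf n=\sqrt\beta\operatorname{sd}_P(X)+|\langle X,E_1\rangle|+|\langle X,E_2\rangle|.$$
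*For every $\nu\in\Delta(\mathcal S)$, with $\mathcal B_s$ computed from $V^{u_1}$,*
$$\mathsf n\le C\eta\Big(t+\frac{\sigma^p}B+\frac{t\,\mathcal B_s(\nu)}\Lambda\Big)+\operatorname{Br}(P-\nu,D_1).$$

### 9.2 Proof of Theorem 1

**Step 1: reference directions and concentration.** For each $(s,I,a)$ the set of configurations is closed. If it is nonempty, choose one with the smallest $t$, and let $w_a$ be $\psi$ of its deviation. Otherwise put $w_a=0$. The array $w$ does not depend on the samples at $s$.

Let $E=\widehat P-P^0$, and let $W^\star_s$ be the certificate of Lemma 3 for an optimal policy $\pi^\star$ of $P^0$. With probability at least $1-\delta$, the following hold for all $s,I,a$.

1. $\widehat P_{s,a}$ is plausible.
2. For $Y\in\{w,W^\star_s\}$,
$$|\langle Y,E_s\rangle|\le v(Y)+\beta\|Y\|_\infty,\qquad\text{where } v(Y)^2=\beta\sum_a\operatorname{Var}_{P^0_{s,a}}(Y_a).$$
3. For $f=(V^\star-V^\star(s))^2$, we have $P^0_{s,a}f\le2\widehat P_{s,a}f+C\beta B^2$.

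To see this, condition on the samples at the other states. Items 2 and 3, and the second condition in (2), follow from Bernstein's inequality. The first condition in (2) follows from McDiarmid's inequality and $\mathbb E\|E_{s,a}\|_2\le N^{-1/2}$.

For the third condition, note that each set $\{t\bar V-\omega<P^{p-1}\}$ is cut from $S$ points in the plane by a half-plane. There are at most $(S+1)^3$ such sets. Given two of them, $f$ lies in a fixed space of dimension at most five. Apply Bernstein's inequality on a $1/2$-net of its unit sphere, in the norm given by the right side of the condition. A union bound finishes the claim.

**Step 2: the first-order term.** Let $(V,\pi,Q,W)$ come from Lemma 3 for one of $P^0,\widehat P$. Let $Q'$ be any kernel in the uncertainty set of the other, and form $\mathcal B$ from $(V,\pi,Q')$. We claim that
$$v(W)^2\le C\eta^2(1+\mathcal B(s)/\Lambda).\tag{4}$$

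If $\tau=1$, Lemma 3(ii) gives $\sum_a\|W_a\|_\infty^2\le32B^2/\max\{1,\rho^p\}$, and (4) follows.

Suppose $\tau<1$ and $W\ne0$. On the support of $Q_a$, the vector $W_a$ equals $\gamma\pi_aV$ plus a constant. By Hölder's inequality, the adversary moves any row by at most $\tau$ in $\ell_1$. By (3), the complement of the support therefore has $P^0_{s,a}$-mass at most $2\tau+3S\beta$. Lemma 2 gives
$$\operatorname{Var}_{P^0_{s,a}}(W_a)\lesssim\pi_a^2\big[P^0_{s,a}(V-V(s))^2+(\tau+S\beta)B^2\big].$$
The same $\ell_1$ bound, with item 3 when $V=V^\star$, lets us replace $P^0_{s,a}$ on the right by $Q'_{s,a}$. Also $Q'_{s,a}(V-V(s))^2\le4B\,\mathcal B_s(Q'_{s,a})$. Summing over $a$ and using $\beta\Lambda(B+\tau B^2)\le\eta^2$ and $S\beta B\le\eta$ proves (4).

**Step 3: the optimal policy.** By item 2 and (4), $|\langle W^\star_s,E_s\rangle|\le C\eta(1+\mathcal B(s)/\Lambda)$. Lemmas 3(iii) and 4 give $V^\star\le V^{\pi^\star,Q'}+C\eta/h$ for every $Q'$ in the empirical uncertainty set. Hence $V^\star\le\widehat V+C\eta/h$.

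**Step 4: the empirical policy.** Let $(\lambda,D,W)$ be the certificate of $\widehat\pi$ at $s$, and let $Q'$ lie in the true uncertainty set. Suppose $\lambda>0$, and take the interval containing $\widehat V(s)$.

By Lemma 3(i), each empirical row gives a configuration with $t_a=\gamma\widehat\pi_a/\lambda$. The reference configuration has a multiplier no larger than this. So $\|\lambda w\|_\infty\le4B$, and Lemma 5 applies to each row. Item 2 and the triangle inequality give
$$\langle W,E_s\rangle\le v(W)+4\beta B+\lambda\sum_a\mathsf n_a .$$
We have $\lambda t_a\le\widehat\pi_a$ and $\lambda A\sigma^p\le8B$. Thus (4) and Lemma 5 yield
$$\langle W,E_s\rangle\le C\eta(1+\mathcal B(s)/\Lambda)+\lambda\sum_a\operatorname{Br}(P^0_{s,a}-Q'_{s,a},D_a).$$
This is trivial if $\lambda=0$. The last sum cancels against the one in Lemma 3(iii). Lemma 4 then gives $\widehat V\le V^{\widehat\pi,Q'}+C\eta/h$. Take the infimum over $Q'$ and combine with Step 3. ∎

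### 9.3 Proof of the auxiliary lemmas

**Proof of Lemma 4.** Put $\xi=\eta_0(1+\mathcal B/\Lambda)$ and $\varphi(x)=(1+x)\log(1+x)-x$. On $[0,4B]$ we have
$$0\le\varphi'\le\Lambda,\qquad 0\le\varphi\le4\Lambda/h,\qquad\varphi''(x)=1/(1+x).$$
If $|x|\le M$, then $x^2/M\le1+2x^2/(1+M)$. The hypothesis implies $Q_\pi U-U\ge-1-\xi$. Taylor's formula therefore gives
$$Q_\pi\varphi(U)-\varphi(U)\ge-\Lambda(1+\xi)+(\mathcal B-1)/4 .$$

Let $d=h\,e_{s_0}^\top(I-\gamma Q_\pi)^{-1}$, where $e_{s_0}$ is the point mass at $s_0$. Since $dQ_\pi-d=h(dQ_\pi-e_{s_0}^\top)$, the left side has $d$-mean at most $4\Lambda$. Hence $d\mathcal B\le\Lambda(21+4d\xi)$. It follows that $d\xi\le\eta_0(22+4d\xi)$, so $d\xi\le44\eta_0$. Finally, $V(s_0)-V^{\pi,Q}(s_0)\le d\xi/h$. ∎

**Proof of Lemma 5.** If $t=0$, then $X=0$, so assume $t>0$. Let $V_i=V^{u_i}$, and let $y_i=t_iV_i-\omega_i$ be as in Lemma 2. Put
$$\varkappa=(4tB)^{1/(p-1)},\qquad\bar t=t+\sigma^p/B,\qquad\Gamma=\langle X,D_1-D_2\rangle,\qquad\Gamma'=\operatorname{Br}(P-\nu,D_1).$$
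Then $|y_i|\le\varkappa^{p-1}$, $|D_i|\le\varkappa$ and $\|X\|_\infty\le8tB$.

*Curvature.* First-order optimality and the last property of configurations give
$$\langle\psi(D_1),Q_2-Q_1\rangle\le t_1(Q_2-Q_1)V_1\le4t\eta .$$
Adding the inequality with the indices exchanged gives
$$\Gamma\le\langle X,E_1-E_2\rangle+8t\eta\le\mathsf n+8t\eta.\tag{5}$$
The map $\psi$ is increasing and $(p-1)\varkappa^{p-2}$-Lipschitz on $[-\varkappa,\varkappa]$. Also $\varkappa^{p-2}\le(4\bar tB)^{2-q}\le4\bar tB/\sigma^q$. Hence
$$\|X\|_2^2\lesssim\varkappa^{p-2}\Gamma\lesssim\bar tB\,\Gamma/\sigma^q.\tag{6}$$

In case (I), we get $\mathsf n^2\le9\beta\|X\|_2^2\lesssim\eta\bar t(\mathsf n+\eta\bar t)$. So $\mathsf n\lesssim\eta\bar t$, and we are done. From now on assume (II).

*Reduction to a variance.* Let $Z=\{s':P(s')\le2\varkappa+3\beta\}$. Outside $Z$, (3) gives $\psi(D_i)=y_i=\min\{P^{p-1},y_i\}$. On $Z$,
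$$|\psi(D_i)-\min\{P^{p-1},y_i\}|\lesssim\varkappa^{p-2}\min\{\varkappa,|E_i|\},\qquad|E_j|+\sqrt{\beta P}\lesssim\sqrt{\beta(\varkappa+\beta)} .$$
The product of the two left sides is $O(\beta\varkappa^{p-1})$, whether $\varkappa\le\beta$ or $\varkappa>\beta$.

Let $f=\min\{P^{p-1},t_1\bar V-\omega_1\}-\min\{P^{p-1},t_2\bar V-\omega_2\}$. Since $\|V_i-\bar V\|_\infty\le\eta$,
$$|\langle X-f,E_j\rangle|+\sqrt\beta\operatorname{sd}_P(X-f)\lesssim S\beta tB+t\eta\lesssim t\eta .$$
Applying (2) to $f$, with $\|f\|_\infty\lesssim tB$, gives
$$\mathsf n\le3\sqrt\beta\operatorname{sd}_P(X)+Ct\eta.\tag{7}$$

*Bounding the variance.* Let $s_*$ minimize $V_1$, and put $U=V_1-V_1(s_*)$. Since $\min y_i\le0$, we have $y_i(s_*)\le2t\eta$. Therefore $\psi(D_i)(s_*)=y_i(s_*)+O(t\eta)$. It follows that, outside $Z$, the vector $X$ is within $O(t\eta)$ of
$$\widetilde X=X(s_*)+\min\{(t_1-t_2)U,\ 2\|X\|_\infty\}.$$
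This is a nondecreasing, concave, $t$-Lipschitz function of $U$. By concavity, its slope between $U(s)$ and $U(s')$ is also at most $2\|X\|_\infty/\max\{U(s),U(s')\}$. Multiplying the two slope bounds gives
$$\nu(\widetilde X-\widetilde X(s))^2\le2t\|X\|_\infty\mathcal B_s(\nu).$$
Consequently,
$$\operatorname{Var}_P(X)\lesssim t^2\eta^2+t\|X\|_\infty\mathcal B_s(\nu)+\|X\|_\infty^2\big(P(Z)+\|P-\nu\|_1\big).\tag{8}$$

Split the entries of $|P-\nu|$ at $2\varkappa$. The larger entries sum to $O(\Gamma'/\varkappa^{p-1})$. The smaller entries and $P(Z)$ sum to $O(S(\varkappa+\beta))$. By (6), $\varkappa\|X\|_\infty^2\lesssim tB\Gamma$. So $\beta$ times the last term of (8) is $O(t\eta(\Gamma+\Gamma'+t\eta))$.

For the middle term, (6) and $\|X\|_\infty\le8tB$ give $\|X\|_\infty\lesssim\min\{B,g_\star\}(\bar t+\Gamma/\eta)$. By (II), $\beta$ times that term is
$$O\big((\eta t\mathcal B_s(\nu)/\Lambda)(\eta\bar t+\Gamma)\big).$$

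Set $\mathsf y=\eta(\bar t+t\mathcal B_s(\nu)/\Lambda)$. Combining (5), (7) and (8) gives $\mathsf n^2\lesssim\mathsf y(\mathsf y+\mathsf n+\Gamma')$. Hence $\mathsf n\le C\mathsf y+\Gamma'$. ∎

## 10 Proof of Theorem 2(a)

In all lower bounds we use rewards in $[-1/2,1/2]$, since a common shift does not affect suboptimality. We write $\mathsf u_{\mathcal X}$ for the uniform distribution on a set $\mathcal X$. By Jensen's inequality, the average of $k$ admissible row deviations has norm at most $\rho k^{-1/p}$.

**Lemma 6 (Fano).** *Let $\theta$ be uniform on a finite family of RMDPs with common rewards. Suppose each fixed policy is $\varepsilon$-optimal for at most a fraction $p_0\le1/2$ of them. If a learner succeeds with probability at least $7/8$ on each, then for any reference law $\mathbb P_0$ of the data,*
$$\mathbb E_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\ge0.3\log(1/p_0).$$

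*Proof.* Data processing applied to the success event bounds the left side below by $\frac78\log(1/p_0)-0.38$. ∎

If $\rho<1$, then $N_{\rm var}\ge N_{\rm mix}$, and (a) follows from (b). So assume $\rho\ge1$.

### 10.1 Construction of the hard problem instances

**Parameters.** With $C_1$ a large constant, set
$$b=\frac1{2(h+\sigma)},\quad g_0=\frac{2^{-p}}{24},\quad\eta'=\frac{9\eta}{g_0},\quad\alpha=\max\Big\{\frac{\sigma^q}{32},\frac{C_1\eta'}{g_0^2b}\Big\},\quad\Delta^2=\frac{C_1\alpha\eta'}b,$$
$$g=\max\{g_0,\ b\Delta/\alpha\},\quad v=\frac{g_0}{4g},\quad\bar\xi=\frac{2^{p+1}\alpha g}b,\quad J=\lceil B^{1/p}\rceil .$$
Here $\max\{1/2,B/4\}\le b\le B/2$ and $g\le2g_0b$. For small $c$ we also have $\alpha b\le1/64$. These imply
$$8\alpha\le v\le\tfrac14,\qquad J\alpha\le\tfrac18,\qquad\max\{2\Delta,\ \eta'/g\}\le\bar\xi\le\alpha/6.\tag{9}$$

**States.** There is a set $\mathcal X$ of $J$ states, one state $z$, and a set $\mathcal Y$ of the remaining states. Let $U$ equal $0$, $g$ and $b$ on these three parts. Fix $x_0\in\mathcal X$, $y_0\in\mathcal Y$, and $\mathcal Y_0\subseteq\mathcal Y$ of size $J+1$. Away from $x_0$, all actions are identical:

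- A state of $\mathcal X\setminus\{x_0\}$ moves to $x_0$, with reward $0$.
- A state $y\in\mathcal Y$ is absorbing, with reward $b-\gamma\min\{QU:Q\in\Delta(\mathcal S),\|Q-e_y\|_p\le\sigma\}\in[0,1/2]$.
- The state $z$ has row $(1-v)e_z+v\mathsf u_{\mathcal X}$ and reward $(h+\gamma v')g$, where $v'=v+\sigma/\|e_z-\mathsf u_{\mathcal X}\|_p$.

The uniform policy gives $\mathcal TU\ge U$ at these states. At $z$, this is because the averaged row has mass at most $v'$ on $\mathcal X$.

At $x_0$ there are three kinds of action. We call $r(x_0,a)+\gamma Q_aU$ the *payoff* of $a$, and $\|P^0_{x_0,a}-Q_a\|_p^p$ its *cost*.

**Probes.** There are $l=\lceil\rho^p/(8(32\alpha)^{p-1})\rceil$ pairs of probes. The two actions in a pair have opposite signs $\theta_a=\pm1$. Define $R=(1-v)\mathsf u_{\mathcal X}+ve_z$ and
$$D(\xi)=\alpha\mathbf 1_{\mathcal Y_0}-(\alpha-\xi)e_z-(\alpha+\xi/J)\mathbf 1_{\mathcal X},\qquad\phi(\xi)=\|D(\xi)\|_p^p .$$
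Probe $a$ has row $R+D(\xi_a)$, where $\xi_a=\bar\xi+\theta_a\Delta$, and reward $-\gamma vg$. By (9), this row is a distribution. Moving it to $R$ makes the payoff zero.

That move solves (1) for $V=U$. Indeed, in Lemma 2 take
$$\omega=(\alpha+\xi_a/J)^{p-1},\qquad tg=\omega-(\alpha-\xi_a)^{p-1}\ge\xi_a\alpha^{p-2}.$$
Then $tb\ge2^p\alpha^{p-1}\ge\omega+\alpha^{p-1}$, which is the required condition on $\mathcal Y$.

We also record that $\phi'(0)=0$. On $[0,\alpha/2]$, we have $\phi''\asymp\alpha^{p-2}$ and $\phi\le(2\alpha)^{p-1}$.

**Sinks.** There are $k=\lceil(4\rho)^p\rceil$ sinks. They let the adversary turn spare budget into a large loss. By continuity, there is $w\in[0,1/(J+1)]$ with
$$w^{p-1}=\big(\omega-(1+\omega)g/b\big)_+,\qquad\text{where }\omega=((1-w)/J)^{p-1}.$$
If $w>0$, then $g\le b/J^{p-1}$. So in all cases $wg\le b/J^p\le1/2$. This is where we use the size of $\mathcal X$.

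Put $d=e_{y_0}-(1-w)\mathsf u_{\mathcal X}-we_z$ and $\varrho'=\eta'/(dU)\le2\eta'/b$. Define $\varrho$ by
$$k\varrho^p\|d\|_p^p+l\big(\phi(\bar\xi+\Delta)+\phi(\bar\xi-\Delta)\big)=\rho^p.\tag{10}$$
The probe term is less than $\rho^p/2$, so $0<\varrho\le1/4$.

Each sink has row $P=\mathsf u_{\mathcal X}+(\varrho+\varrho')(e_{y_0}-\mathsf u_{\mathcal X})$ and reward $-\gamma(\varrho'b+\varrho wg)\in[-1/2,0]$. Moving it to $P-\varrho d$ makes its payoff zero. By Lemma 2, this move solves (1) with $t=\varrho^{p-1}(1+\omega)/b$.

**Idle actions.** Since $\rho\ge1$ and $\sigma\le c$, we have $k+2l\le A$. All other actions have row $\mathsf u_{\mathcal X}$ and reward $-\gamma\eta'$.

### 10.2 Establishing the minimax lower bound

**Step 1: $V^\star\ge U$.** Each move above solves (1) with $t>0$. So a negative payoff costs strictly more than the corresponding move. By (10), the adversary cannot make all probe and sink payoffs negative. Hence $\mathcal TU(x_0)\ge0$, and $V^\star\ge U$.

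**Step 2: attacking a policy.** Call a pair *wrong* if $\pi_{x_0}$ gives its positive action no more weight than its negative action. Suppose at least $l/4$ pairs are wrong. The adversary subtracts the following deviations:

- $D(\bar\xi+\eta'/g)$ from both probes of each wrong pair;
- $D(\xi_a+\eta'/g)$ from every other probe;
- $(\varrho+\varrho')d$ from every sink.

By (9), all resulting rows are distributions. The $\pi$-average payoff is at most $-\gamma\eta'$.

We check the budget against (10). Equalizing a wrong pair saves at least $c\alpha^{p-2}\Delta^2$. Shifting a probe by $\eta'/g$ costs $O(\alpha^{p-2}\bar\xi\eta'/g)=O(\alpha^{p-1}\eta'/b)$. The sinks together cost an extra $O(k\eta'/b)=O(l\alpha^{p-1}\eta'/b)$. The net change is at most
$$l\alpha^{p-2}(C\alpha\eta'/b-c\Delta^2),$$
with constants independent of $C_1$. For large $C_1$, the attack is admissible.

**Step 3: the loss recurs.** At $z$, let the adversary use $(1-v')e_z+v'\mathsf u_{\mathcal X}$, and leave the other states unchanged. The chain from $x_0$ then stays in $\mathcal X\cup\{z\}$. From $x_0$ it moves to $z$ with probability at most $v/g_0$, and otherwise uniformly to $\mathcal X$.

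On these states $F=U-V^{\pi,Q}$ is nonnegative. Its mean $\bar F$ over $\mathcal X$ lies in $[\gamma F(x_0),F(x_0)]$, and
$$F(z)=\frac{\gamma v'\bar F}{h+\gamma v'}\ge(1-2h/v)\bar F .$$
Therefore $F(x_0)\ge\gamma\eta'+(\gamma^2-2h/g_0)F(x_0)$. This gives $F(x_0)\ge g_0\eta'/(8h)>\varepsilon$. By Step 1, $\pi$ is not $\varepsilon$-optimal.

**Step 4: information.** For a fixed policy and uniform signs, the pairs are wrong independently, each with probability at least $1/2$. So we may take $p_0=\min\{1/2,e^{-l/8}\}$. Each probe row has $\chi^2$ divergence, and hence KL divergence, at most $4\Delta^2/v$ from the row with $\theta_a=0$. Lemma 6 gives
$$N^\star\gtrsim\frac v{\Delta^2}\asymp\min\Big\{\frac B{\alpha\eta},\ \frac{B^{1/2}}{\alpha^{1/2}\eta^{3/2}}\Big\}.$$
Since $\alpha\asymp\max\{\sigma^q,\eta/B\}$, this is $\gtrsim N_{\rm mix}$. ∎

## 11 Proof of Theorem 2(b) and (c)

### 11.1 Construction of the hard problem instances

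Split the states into $\mathcal X$ and $\mathcal Y$, with $|\mathcal X|\ge|\mathcal Y|$, and match $\mathcal X$ into pairs $\{x,x'\}$. Choose $k\le A/2$. With $C_3\ge16$ a large constant and any $y\in\mathcal Y$, set
$$\varrho=\rho k^{-1/p},\quad\kappa=\frac\varrho{\|\mathsf u_{\mathcal Y}-\mathsf u_{\mathcal X}\|_p},\quad\ell=\frac\sigma{\|e_y-\mathsf u_{\mathcal X}\|_p},\quad m=h+\gamma\ell,$$
$$b=\frac1{2m},\quad\mu=\frac m{32},\quad\zeta=C_3\eta,\quad\Delta=\frac\zeta{\gamma b}.$$
Then $m\asymp1/B$ and $\frac12\varrho|\mathcal Y|^{1/q}\le\kappa\le\varrho|\mathcal Y|^{1/q}$. We will arrange $\kappa\le1/16$, so that $\varrho\le1/8$. Taking $c$ small makes $\Delta/\mu$ as small a constant as we need.

States in $\mathcal Y$ are absorbing, with reward $1/2$. At $x\in\mathcal X$ there are $A-k$ *safe* actions, with reward $0$ and row $R_x=\frac34e_{x'}+\frac14\mathsf u_{\mathcal X}$. The other $k$ actions are *risky*, with reward $-\gamma\mu b$. Their rows are specified below.

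Call $x$ *good* if every admissible perturbation leaves the average risky row with mass at least $\mu+\Delta$ on $\mathcal Y$. Let $f_x$ be the probability that $\pi$ plays a risky action at $x$. Bars denote averages over $\mathcal X$.

**Lemma 7.** *(i) If every pair contains a good state, then $V^\star\ge\zeta/(8h)$ on $\mathcal X$.*

*(ii) Suppose the adversary can move each risky row at $x$ to $R_x+(\mu+\vartheta_x\Delta)(\nu-\mathsf u_{\mathcal X})$, for some distribution $\nu$ on $\mathcal Y$, where $|\vartheta_x|\Delta\le\mu$. Then $\overline{V^\pi}\le\chi\zeta\,\overline{\vartheta f}/h$ for some $\chi\in[1/2,1]$.*

*Proof.* (i) Select one good state in each pair, and put $a_0=\zeta/(8h)$. Let $V$ equal $a_0+\zeta/2$ at selected states, $a_0$ at their partners, and $b+a_0-\zeta/(8m)$ on $\mathcal Y$. Then $V\ge a_0$. We check that $\mathcal TV\ge V$.

At a selected state, uniform risky play gives at least $\zeta+\gamma a_0-(\mu+\Delta)\zeta/(8m)\ge a_0+\zeta/2$.

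At its partner, uniform safe play reaches the selected state with probability at least $1/2$. This gives at least $\gamma(a_0+\zeta/4)\ge a_0$.

At $y\in\mathcal Y$, uniform play sends mass at most $\ell$ to $\mathcal X$. This gives at least $\frac12+\gamma((1-\ell)V(y)+\ell a_0)=V(y)$.

(ii) Use the given risky rows, and use $(1-\ell)e_y+\ell\mathsf u_{\mathcal X}$ at each $y\in\mathcal Y$. For $F=V^{\pi,Q}-b\mathbf 1_{\mathcal Y}$, the Bellman equation gives $F(y)=(1-h/m)\bar F$ and
$$F(x)=\zeta\vartheta_xf_x+\gamma R_xF-\gamma\mu_xh\bar F/m,\qquad\text{where }\mu_x=f_x(\mu+\vartheta_x\Delta).$$
The matrix $R$ is doubly stochastic. Averaging gives $h\bar F(1+\gamma\bar\mu/m)=\zeta\,\overline{\vartheta f}$. ∎

### 11.2 Establishing part (b)

Take $k=\lceil(32\rho)^p\rceil\le A/2$ and $j=\lfloor\min\{S/4,(32\varrho)^{-q}\}\rfloor\ge1$. Choose $|\mathcal Y|\in\{j,j+1\}$ so that $|\mathcal X|$ is even. Then $\tau\lesssim\kappa\le1/16$.

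Give paired states opposite signs $\theta_x$. Let every risky row at $x$ be
$$R_x+(\kappa+\mu+\theta_x\Delta)(\mathsf u_{\mathcal Y}-\mathsf u_{\mathcal X}).$$
By Jensen's inequality, the adversary removes mass at most $\kappa$ from $\mathcal Y$ on average over these rows. It can also remove exactly $\kappa$ from each. So positive states are good, and Lemma 7(ii) applies with $\vartheta=\theta$.

An $\varepsilon$-optimal policy must therefore have $\overline{\theta f}\ge1/16$. Symmetry and Hoeffding's inequality allow $p_0=\min\{1/2,e^{-|\mathcal X|/256}\}$. Each of the $k|\mathcal X|$ risky rows has $\chi^2$ divergence at most $2\Delta^2/(\kappa+\mu)$ from the row with $\theta_x=0$. Lemma 6 gives
$$N^\star\gtrsim\frac{\kappa+\mu}{k\Delta^2}\gtrsim N_{\rm var}.\qquad∎$$

### 11.3 Establishing part (c)

Let $K=\lceil C\log(SA)\rceil$ with $C$ large, and let $j=\lfloor\min\{S/8,(96\sigma)^{-q}\}\rfloor$. If $j<K$, then $N_{\rm bd}/K^4\lesssim B/\eta\le N_{\rm mix}$, and (a) suffices.

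Otherwise, choose $|\mathcal Y|\in\{2j,2j+1\}$ so that $|\mathcal X|$ is even. Let $k$ be the least integer with $\kappa\le1/16$. Then $k\le A/2$ and $\kappa\gtrsim\tau$. Put
$$\kappa_0=\kappa/|\mathcal Y|,\qquad\varsigma^2=60p\Delta/\kappa .$$
The assumption on $\eta$ gives $\varsigma\le1$ and $K^2\varsigma\kappa\le\mu$.

**Step 1: two priors.** By the extremal property of the Chebyshev polynomial $T_K$, every polynomial $f$ of degree at most $K$ satisfies
$$|f(-1)|\le T_K(1+2/K^2)\max_{[0,K^2]}|f|\le4\max_{[0,K^2]}|f|.$$
By the Hahn–Banach and Riesz theorems, $f\mapsto f(-1)$ is represented by a signed measure on $[0,K^2]$ of total variation at most 4.

Normalize its positive part to get $\nu_0$. Normalize its negative part plus a unit atom at $-1$ to get $\nu_1$. These laws have the same first $K$ moments, and $\nu_1(\{-1\})\ge2/5$.

Choose disjoint pairs $(y_i,y_i')_{i\le j}$ in $\mathcal Y$, and let $\mathcal Y'=\{y'_i\}$. Each risky row is
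$$R_x+\kappa(\mathsf u_{\mathcal Y}-\mathsf u_{\mathcal X})+(\mu-\Delta)(\mathsf u_{\mathcal Y'}-\mathsf u_{\mathcal X})+\varsigma\kappa_0\sum_{i\le j}Z_i(e_{y_i}-e_{y_i'}).$$
All the $Z_i$, across all rows, are independent, with law $\nu_0$ under one prior and $\nu_1$ under the other.

**Step 2: under $\nu_0$, risky play must be rare.** The adversary can subtract $\kappa(\mathsf u_{\mathcal Y}-\mathsf u_{\mathcal X})$, because $0\le\varsigma\kappa_0Z_i\le(\mu-\Delta)/j$. So Lemma 7(ii) applies with $\vartheta=-1$. Safe play gives $V^\star\ge0$. Hence $\varepsilon$-optimality forces $\bar f\le2/C_3$.

**Step 3: under $\nu_1$, it must be frequent.** Since $j\ge K$, with probability at least $7/8$ every risky row has at least $j/5$ indices with $Z_i=-1$. At those indices, any admissible deviation has $D(y_i)\le(1-\varsigma)\kappa_0$.

Bound $|x|^p$ below by its tangent at $\kappa_0$ on $\mathcal Y$, and by its tangent at $-\kappa/|\mathcal X|$ on $\mathcal X$. Each index with $Z_i=-1$ leaves a remainder of at least $\varsigma^2\kappa_0^p$. This gives
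$$\|D\|_p^p\ge\varrho^p\big[1-p(1-D(\mathcal Y)/\kappa)+\varsigma^2/30\big].$$
Summing over the risky rows shows that the average of $D(\mathcal Y)$ is at most $\kappa-2\Delta$. So every state of $\mathcal X$ is good.

Conversely, the deviation
$$\kappa(\mathsf u_{\mathcal Y}-\mathsf u_{\mathcal X})-\varsigma\kappa_0\sum_{i:Z_i=-1}(e_{y_i}-e_{y_i'})$$
leaves a nonnegative row and has norm at most $\varrho(1+C\varsigma^2)$. Dividing it by $1+C\varsigma^2$ makes it admissible. Thus Lemma 7(ii) applies with $|\vartheta_x|\le C_2$, a constant independent of $C_3$.

By Lemma 7, $\varepsilon$-optimality now forces $\bar f\ge1/(16C_2)$. For $C_3>32C_2$, this is incompatible with Step 2. A successful learner therefore requires the two mixtures of data laws to be at total variation distance at least $5/8$.

**Step 4: the mixtures are close.** Change the law of one $Z_i$ at a time, conditioning on all the others. Relative to $Z_i=0$, one sample has likelihood ratio $1+Z_i\Phi$, where $\mathbb E\Phi=0$ and $\mathbb E\Phi^2\le2\varsigma^2\kappa_0$.

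Expand the product over the $N$ samples into orthogonal terms. Those of degree at most $K$ cancel between the two priors. So the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{n>K}\frac{(2NK^4\varsigma^2\kappa_0)^n}{n!}.$$
If $2NK^4\varsigma^2\kappa_0\le1$, this is at most $8/(K+1)!$. There are at most $S^2A$ variables, so the total variation distance is then below $1/2$. This contradicts Step 3. Hence
$$N^\star\gtrsim\frac1{K^4\varsigma^2\kappa_0}\asymp\frac{jB}{K^4\eta}\asymp\frac{N_{\rm bd}}{\log^4(SA)}.\qquad∎$$
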